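# Asymptotic limits to estimating the noise variance of a Markov chain observed in Gaussian noise

Claude

*Autonomous unpublished manuscript*

A Markov chain on $[-1,1]$ with an unknown positive transition density $q$ is observed $n$ times in additive Gaussian noise of unknown variance $v$. We study local minimax rates for $v$. If $q$ has Hölder smoothness $s$, no estimator improves on $(\log\log n/\log n)^{\max(2s+4,\,4s)}$ in any open set of parameters. This rate is attained near every kernel when $s\le2$, and near the kernels of a dense open set when $s>2$. Over kernels analytic on a fixed ellipse, no polynomial rate is possible. Over entire kernels of order $\rho$, the rate near every dependent chain is $n^{-1/2}$ if $\rho<2$ and $n^{-2/(\rho+2)+o(1)}$ if $\rho\ge2$, against $n^{-1/(\rho+2)+o(1)}$ near an independent one. The lower bounds hold although, at every dependent polynomial kernel, the information on $v$ is bounded away from zero over all smooth parametric submodels.

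*Keywords:* deconvolution; Fisher information; hidden Markov models; minimax lower bound; moment matching; noise variance; semiparametric estimation

## 1. Introduction

Douc and Matias (2001) established consistency and asymptotic normality of the maximum likelihood estimator for hidden Markov models with a compact state space and a transition density bounded above and below. Their first example is a chain in additive Gaussian noise, whose basic form is
$$Y_t=X_t+B_t,\qquad B_t\sim N(0,v).\tag{1}$$
They show that $v$ is identifiable by an argument that uses only the boundedness of the signal. Their central limit theorem, however, requires a finite-dimensional family of kernels. So does that of Douc *et al.* (2004), while Douc *et al.* (2011) allow any compact parameter space but give no rate. We ask how far root-$n$ estimation of $v$ extends beyond finite-dimensional families.

For independent signals the outlook is poor: Matias (2002) and Butucea and Matias (2005) found logarithmic rates for the noise level. Dependence is known to help. Pagano (1974) obtained the rate $n^{-1/2}$ for linear autoregressive signals, and Gassiat and Rousseau (2016) obtained it for the parameters of a finite chain under unknown noise; see Abraham *et al.* (2023) for two-state chains close to independence. On a continuous state space, Lacour (2008) estimated the kernel when the noise is known. Gassiat *et al.* (2020) proved that dependence identifies even a completely unknown noise law, and constructed consistent estimators. Gassiat *et al.* (2022) gave rates for the signal density in a related multivariate model. To our knowledge, no minimax rate for $v$ was known near a dependent chain with a nonparametric kernel. The constructions for independent signals do not apply there, because transferring part of the noise to the signal destroys the Markov property.

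We prove lower bounds that hold near every kernel, on three scales of smoothness, and show that they are attained near generic kernels. Dependence does not improve the rate up to Hölder smoothness two, and improves it beyond. For analytic and entire kernels it squares the rate, up to $o(1)$ in the exponent, until $n^{-1/2}$ is reached. Root-$n$ estimation is possible near dependent kernels in classes of entire functions of order less than two. It is possible nowhere in the classes of order greater than two.

An information calculation does not reveal these limits. At a dependent polynomial kernel, the asymptotic variance for $v$ in the theorem of Douc and Matias is bounded by one constant over all smooth parametric families, whatever their dimension. Thus (1) exhibits the phenomenon of unattainable information bounds found by Ritov and Bickel (1990), and does so even for analytic kernels.

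The lower bounds rest on a construction that restores the Markov property. This property is a quadratic constraint, and a defect of size $\delta$ in it can be cancelled by a rapid oscillation of amplitude $\sqrt\delta$, which the noise conceals. The idea of correcting a quadratic defect by such a corrugation comes from Nash (1954). Comparing Gaussian mixtures through their moments is a standard technique (see Wu and Yang 2020), and squared rates are familiar for quadratic functionals in deconvolution (Butucea 2007).

Section 2 contains the lower bounds. Section 3 gives an estimator that attains them, and the bound on the information. The longer proofs are in the appendices.

## 2. Lower bounds for the noise variance

Let $\mathbf K=[-1,1]$. Integrals in $x$ and the norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathbf K$. We write $\mathcal P_N$ for the polynomials of degree at most $N$, and $L_l$, $T_l$ for the Legendre and Chebyshev polynomials, with $L_l(1)=T_l(1)=1$. Positive constants $c,C$ may change from line to line. For real $\delta$ and a polynomial $P$, put
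$$H_\delta P=\sum_{j\ge0}\frac{(\delta/2)^j}{j!}P^{(2j)}.$$
Then $H_\delta H_{\delta'}=H_{\delta+\delta'}$. For $\delta\ge0$ we have $H_\delta P(x)=\mathbb E P(x+\sqrt\delta Z)$, with $Z$ standard normal.

Let $\mathbf B$ be one of the following spaces of functions on $\mathbf K^2$. Each is the closure of the real polynomials in the stated norm.

- $\mathbf C^s$, $s\ge0$: the Hölder norm of order $s$, or the usual $C^s$ norm if $s$ is an integer.
- $\mathbf A_R$, $R>1$: the supremum of $|q(z,z')|$ over $z,z'$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $R$.
- $\mathbf E_\rho$, $\rho>0$: the supremum of $|q(z,z')|\exp(-|z|^\rho-|z'|^\rho)$ over $\mathbb C^2$.

Functions of one variable are normed in the same way, and $\|f(x)g(x')\|_{\mathbf B}\le C\|f\|_{\mathbf B}\|g\|_{\mathbf B}$.

A *kernel* is a function $q\in\mathbf B$ that is positive on $\mathbf K^2$ and satisfies $\int q(x,x')\,dx'=1$. It is therefore bounded above and below, as Douc and Matias require. It is *independent* if it does not depend on $x$. Let $\Theta$ be the set of pairs $\theta=(q,v)$ with $q$ a kernel and $v>0$, with the topology of $\mathbf B\times\mathbb R$. Under $\mathbb P_\theta$, the chain $\{X_t\}$ is stationary with kernel $q$ and marginal density $\pi$, the $B_t$ are independent of it and of each other, and we observe $Y_1,\dots,Y_n$ from (1).

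**Definition 1.** *A sequence $\psi_n$ is a lower bound at $\theta_0$ if, for every neighbourhood $U$ of $\theta_0$, there is $c>0$ such that*
$$\liminf_n\ \inf_{\hat v_n}\ \sup_{\theta\in U}\mathbb P_\theta(|\hat v_n-v|>c\psi_n)\ge1/3,$$
*the infimum being over all estimators. Estimators $\hat v_n$ attain $\psi_n$ at $\theta_0$ if, for some neighbourhood $U$,*
$$\lim_{A\to\infty}\limsup_n\ \sup_{\theta\in U}\mathbb P_\theta(|\hat v_n-v|>A\psi_n)=0.$$

Put $\kappa_n=\log n/\log\log n$, and define two sequences as follows.

| $\mathbf B$ | $\psi_n^{\rm ind}$ | $\psi_n$ |
|---|---|---|
| $\mathbf C^s$ | $\kappa_n^{-(2s+4)}$ | $\kappa_n^{-\max(2s+4,\,4s)}$ |
| $\mathbf A_R$ | $R^{-\kappa_n}$ | $R^{-2\kappa_n}$ |
| $\mathbf E_\rho$ | $n^{-1/(\rho+2)}$ | $n^{-\min(1/2,\,2/(\rho+2))}$ |

**Theorem 1.** *Let $\theta_0=(q_0,v_0)$ be any point of $\Theta$, and let $\epsilon>0$.*

(i) *The sequence $\psi_n^{1+\epsilon}$ is a lower bound at $\theta_0$.*

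(ii) *If $q_0$ is independent, $(\psi_n^{\rm ind})^{1+\epsilon}$ is a lower bound at $\theta_0$.*

*One may take $\epsilon=0$ in both parts for $\mathbf C^s$, and in (i) for $\mathbf E_\rho$ with $\rho\le2$.*

### 2.1. Elementary kernels and moment matching

An *elementary pair* $(a,b)$ of size $r$ consists of polynomials $a_1,\dots,a_r,b_1,\dots,b_r$, positive on $\mathbf K$, with $\sum_ja_j=1$ and $\int b_i=1$. It defines the *elementary kernel* $\sum_ia_i(x)b_i(x')$.

**Lemma 1.** *Every kernel is a limit in $\mathbf B$ of elementary kernels. For an independent kernel they can be taken of size one.*

*Proof.* Approximate the kernel by a polynomial $p$, and add $\frac12(1-\int p(x,x')dx')$ to normalize it. The result, again denoted by $p$, is a kernel if the approximation is close. In the independent case use $p(0,x')$.

In general, apply the Bernstein operator of order $N$ in $x$, which gives $\sum_i\beta_{N,i}(x)p(x_i,x')$. These polynomials converge uniformly to $p$ and have no larger degree, so they converge in $\mathbf B$. Finally, replace $\beta_{N,i}$ by $(1-t)\beta_{N,i}+t/(N+1)$ with $t>0$ small. □

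We shall compare two elementary pairs that satisfy
$$\int\tilde b_i\tilde a_jP=\int b_ia_j\,H_\delta P\qquad(P\in\mathcal P_k,\ 1\le i,j\le r).\tag{2}$$
If $\sum_j\tilde a_j=1$, then (2) with $P=1$ already implies $\int\tilde b_i=1$.

**Lemma 2.** *Fix $r$, $v$ and $c>0$. Let $(a,b)$ and $(\tilde a,\tilde b)$ be elementary pairs of size $r$, with kernels $q$ and $\tilde q$, that satisfy (2) and $c\le b_ia_j\le1/c$. Put $\zeta=\delta+\max_{i,j}\|\tilde b_i\tilde a_j-b_ia_j\|_\infty$. For large $k$ and $0\le\delta\le1/k$, the Kullback–Leibler divergence of the law of $Y_1,\dots,Y_n$ under $(\tilde q,v-\delta)$ from its law under $(q,v)$ is at most*
$$n\zeta^2(C/k)^k.$$

*Proof.* Generate the chain through labels $I_t$. Given $I_{t-1}=i$, draw $X_t$ from $b_i$, and then set $I_t=j$ with probability $a_j(X_t)$. Given $I_{t-1}=i$, the pair $(Y_t,I_t)$ has density
$$M_{ij}(y)=\int b_i(x)a_j(x)\varphi_v(y-x)\,dx,$$
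where $\varphi_v$ is the $N(0,v)$ density. Define $\tilde M_{ij}$ likewise, with variance $v-\delta$. By (2) with $P=1$, the labels have the same transition matrix, and hence the same stationary law, in both models. Data processing, the chain rule and the $\chi^2$ bound show that the divergence is at most
$$n\max_i\sum_j\int_{\mathbb R}\frac{(\tilde M_{ij}-M_{ij})^2}{M_{ij}}\,dy.\tag{3}$$

Write $\varphi_v=\varphi_\delta*\varphi_{v-\delta}$ and expand $\varphi_{v-\delta}$ in its Taylor series at $y$. By (2),
$$\tilde M_{ij}(y)-M_{ij}(y)=\sum_{l>k}(-1)^l\Delta_l\frac{\varphi_{v-\delta}^{(l)}(y)}{l!},\qquad\Delta_l=\int\tilde b_i\tilde a_jx^l-\int b_ia_jH_\delta x^l.$$
Differentiation in $\delta$ and Minkowski's inequality give $\|H_\delta x^l-x^l\|_\infty\le\delta l^2(1+\sqrt{\delta l})^l$. Hence $|\Delta_l|\le\zeta C^l(1+\sqrt{\delta l})^l$. Cauchy's estimate on a circle of radius $\sqrt l$ gives
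$$|\varphi^{(l)}_{v-\delta}(y)|/l!\le(C/l)^{l/2}e^{-y^2/(3v)}.$$
The $l$th term is thus at most $\zeta(C/\sqrt k)^le^{-y^2/(3v)}$, and the same estimates justify termwise integration. Therefore
$$|\tilde M_{ij}-M_{ij}|(y)\le\zeta(C/k)^{k/2}e^{-y^2/(3v)}.$$
Insert this in (3), together with $M_{ij}(y)\ge ce^{-(|y|+1)^2/(2v)}$. □

### 2.2. Corrugation of the kernel

The reason why (2) can be solved is the following. Away from the end points, convolving $b_ia_j$ with $\varphi_\delta$ adds, to first order,
$$\tfrac\delta2(b_i''a_j+b_ia_j'')+\delta\,b_i'a_j'.$$
The first term can be absorbed by moving $a$ and $b$. The second breaks the product form. It is produced on average, however, by adding $\sqrt\delta\,b_i'e$ to $b_i$ and $\sqrt\delta\,a_j'e$ to $a_j$, where $e$ oscillates rapidly with mean zero and mean square one.

The next two propositions, proved in Appendix B, give exact solutions that take the end points into account. The first is sharp in amplitude and the second in degree. Constants depend only on the initial elementary pair.

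**Proposition 1.** *Let $(a,b)$ be an elementary pair. For large $k$ and $0<\delta\le k^{-4}$, there are polynomials $\tilde a_j,\tilde b_i$ of degree at most $Ck$ that satisfy (2) and $\sum_j\tilde a_j=1$, with*
$$\|\tilde a_j-a_j\|_\infty+\|\tilde b_i-b_i\|_\infty\le C(\sqrt\delta+\delta k^4).$$
*If $r=1$, the term $\sqrt\delta$ can be omitted.*

**Proposition 2.** *Let $(a^\circ,b)$ be an elementary pair of degree at most $d$, where $d\ge1$, and put $N=k+2d+1$. There is $C_1$ such that, for $0<\eta\le N^{-C_1}$ and $\delta=\eta^2$, there are polynomials $a_j,\tilde a_j,\tilde b_i$ that satisfy (2) and $\sum_ja_j=\sum_j\tilde a_j=1$. Each of $a_j-a_j^\circ$, $\tilde a_j-a_j^\circ$ and $\tilde b_i-b_i$ has the form*
$$\sum_{p=1}^d\eta^pP_p,\qquad P_p\in\mathcal P_{pN+d},\quad\|P_p\|_\infty\le N^C.$$
*If $r=1$, one can instead take $a=\tilde a=1$ and $\tilde b\in\mathcal P_N$ with $\|\tilde b-b\|_\infty\le\delta N^C$.*

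### 2.3. Proof of the lower bounds

The inequalities of Markov and Bernstein (DeVore and Lorentz 1993, Chapter 4) give $\|P\|_{\mathbf B}\le\Omega_N\|P\|_\infty$ on $\mathcal P_N$, where
$$\Omega_N=CN^{2s},\qquad\Omega_N=R^N,\qquad\Omega_N=C^NN^{N/\rho}\tag{4}$$
for $\mathbf C^s$, $\mathbf A_R$ and $\mathbf E_\rho$ respectively. The last follows from $|P(z)|\le(2|z|+1)^N\|P\|_\infty$.

*Proof of Theorem 1.* Let $U$ be an open neighbourhood of $\theta_0$. By Lemma 1 it contains a point with variance $v_0$ and an elementary kernel, of size one in case (ii). Fix this kernel. Small perturbations of its elementary pair remain positive.

We seek $(q,v_0)$ and $(\tilde q,v_0-\delta)$ in $U$ whose laws for $n$ observations have divergence at most $1/8$. By the two-point argument (Tsybakov 2009, Chapter 2), every estimator then errs by at least $\delta/2$ with probability at least $3/8$ under one of them.

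*The space $\mathbf C^s$.* Take $k=\lceil2\kappa_n\rceil$ and $\delta=c_0k^{-\max(2s+4,4s)}$ in Proposition 1. By (4), the perturbation has $\mathbf B$-norm at most $C(\sqrt{c_0}+c_0)$. For small $c_0$ and large $n$, both points lie in $U$. The divergence tends to zero by Lemma 2, since $n(C/k)^k\to0$. For $r=1$, take $\delta=c_0k^{-2s-4}$.

*The space $\mathbf A_R$.* Take $k\sim(1+\epsilon)\kappa_n$ and $\eta=R^{-(1+\epsilon)k}$ in Proposition 2. Then $\eta^pN^C\Omega_{pN+d}\to0$ for $1\le p\le d$, and $n(C/k)^k\to0$. The separation is $\delta=\eta^2$. For $r=1$, take $\delta=R^{-(1+\epsilon)k}$.

*The space $\mathbf E_\rho$.* Take $k\sim\rho\kappa_n/(\rho+2)$ and
$$\eta=k^{-(1+\epsilon)k/\rho}=n^{-(1+\epsilon)/(\rho+2)+o(1)}$$
in Proposition 2. Again $\eta^pN^C\Omega_{pN+d}\to0$. Since $\zeta\le\eta N^C$, the divergence is at most $n^{-2\epsilon/(\rho+2)+o(1)}$. The separation is $\delta=\eta^2$. For $r=1$, take $\delta=k^{-(1+\epsilon)k/\rho}$ and use $\zeta\le\delta N^C$.

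As $\epsilon$ is arbitrary, the stated exponents follow. It remains to note that $n^{-1/2}$ is always a lower bound. Indeed, with $q$ fixed, changing $v$ by $\delta$ gives divergence at most $Cn\delta^2$, even when the $X_t$ are observed. □

The obstruction also affects convergence at a fixed parameter.

**Corollary 1.** *Let $\psi_n'$ be of smaller order than a lower bound in Theorem 1(i). For any estimators $\hat v_n$, the set of $\theta\in\Theta$ at which $\hat v_n-v=O_{\mathbb P_\theta}(\psi_n')$ is meagre in the Baire space $\Theta$.*

*Proof.* Choose $\psi_n''$, still of smaller order than the lower bound, with $\psi_n'=o(\psi_n'')$. The set in question is contained in the union over $m$ of the sets
$$\{\theta:\ \mathbb P_\theta(|\hat v_n-v|>\psi_n'')\le1/4\text{ for all }n\ge m\}.$$
The law of $n$ observations is continuous in $\theta$ in total variation, so these sets are closed by Fatou's lemma. They have empty interior by Theorem 1. Finally, $\Theta$ is a Baire space because it is open in a closed affine subspace of $\mathbf B\times\mathbb R$. □

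**Remark 1.** The alternatives used above are elementary kernels of fixed size and of degree $O(\kappa_n)$. The lower bounds therefore already hold for parametric families with $O(\log n/\log\log n)$ parameters.

## 3. Attainment of the bounds

Fix $L$ large enough that $\theta_0$ is an interior point of
$$\Theta_L=\{(q,v)\in\Theta:\ \|q\|_{\mathbf B}\le L,\ q\ge1/L,\ v\le L\}.$$
Let $\mu(\theta)$ be the array of moments $\mathbb E_\theta[Y_1^iY_2^lY_3^j]$, for $i,l,j\ge0$. Let $\hat\mu_n$ be the array of their empirical versions, averaged over consecutive triples. Put
$$\|\mu\|^2=\sum_{i,l,j}\frac{\mu_{ilj}^2}{A_0^{i+l+j}\,i!\,l!\,j!}.$$
Given the hidden states, the second moment of $Y_1^iY_2^lY_3^j$ is at most $C^{i+l+j}i!\,l!\,j!$. The chains in $\Theta_L$ satisfy a common Doeblin condition. Hence, for $A_0$ large in terms of $L$,
$$\sup_{\theta\in\Theta_L}\mathbb E_\theta\|\hat\mu_n-\mu(\theta)\|^2\le C/n.\tag{5}$$
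Let $\hat\theta_n=(\hat q_n,\hat v_n)$ minimize $\|\hat\mu_n-\mu(\theta)\|$ over $\Theta_L$ to within $1/n$. It can be chosen measurably from a countable set whose image is dense in $\mu(\Theta_L)$.

**Assumption 1.** The kernel $q_0$ is not independent.

**Assumption 2.** The function $x'\mapsto\partial_1q_0(1,x')$ is not identically zero, and the function $x\mapsto\partial_2\log q_0(x,1)$ is not constant.

**Theorem 2.** *Let $\epsilon>0$.*

(i) *At every interior point $\theta_0$ of $\Theta_L$, the estimator $\hat v_n$ attains $(\psi_n^{\rm ind})^{1-\epsilon}$.*

(ii) *It attains $\psi_n^{1-\epsilon}$ at such a point if $\mathbf B$ is $\mathbf A_R$ or $\mathbf E_\rho$ and Assumption 1 holds, or if $\mathbf B=\mathbf C^s$ with $s>2$ and Assumption 2 holds.*

*One may take $\epsilon=0$ in both parts for $\mathbf C^s$, and in (ii) for $\mathbf E_\rho$ with $\rho<2$.*

For $s\le2$ we have $\psi_n=\psi_n^{\rm ind}$, so the rate is determined at every point. For $s>2$, Assumption 2 defines a dense open set; see Section 3.3.

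**Remark 2.** Inequality (5), and hence Theorem 2, holds for any initial law of the hidden chain. We do not decide whether exactly $n^{-1/2}$ is attainable when $\rho=2$. For $s>2$, at dependent kernels that violate Assumption 2, we only place the rate between $\psi_n$ and $\psi_n^{\rm ind}$.

### 3.1. The rank-one identity

By (5), with probability at least $1-C/A^2$ the arrays of $\hat\theta_n$ and of the true parameter are within $\xi=An^{-1/2}$ of each other. Fix $A$. It suffices to bound
$$\delta=v-\tilde v\ge0$$
for pairs $\theta=(q,v)$ and $\tilde\theta=(\tilde q,\tilde v)$ in $\Theta_L$ with $\|\mu(\theta)-\mu(\tilde\theta)\|\le\xi$, one of which is close to $\theta_0$.

Put $u_0=w_0=1$ and fix two further polynomials $u_1,w_1$. For $i,j\in\{0,1\}$, define
$$f_i(x)=\int H_\delta u_i(x')\,\pi(x')q(x',x)\,dx',\qquad g_j(x)=\int q(x,x')H_\delta w_j(x')\,dx',\qquad m_{ij}=f_ig_j.$$
Define $\tilde m$ in the same way from $\tilde q$, omitting $H_\delta$. Thus $m_{00}=\pi$ and $\tilde m_{00}=\tilde\pi$.

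**Lemma 3.** *For $N\ge1$ and $P\in\mathcal P_N$,*
$$\Big|\int\tilde m_{ij}P-\int m_{ij}H_\delta P\Big|\le(CN)^{N/2}\xi\,\|P\|_\infty.\tag{6}$$

*Proof.* By the Markov property, the two integrals are the expectations under $\tilde\theta$ and $\theta$ of
$$H_{-\tilde v}u_i(Y_1)\,H_{-\tilde v}P(Y_2)\,H_{-\tilde v}w_j(Y_3).$$
The coefficients of $P$ are bounded by $C^N\|P\|_\infty$. The coefficient of $y^{l-2t}$ in $H_{-\tilde v}y^l$ is $(-\tilde v/2)^tl!/(t!(l-2t)!)$. Its modulus times $\sqrt{(l-2t)!}$ is at most $C^l\sqrt{l!}$, because $l!/(t!\,t!\,(l-2t)!)\le3^l$. The definition of $\|\mu\|$ now gives (6). □

For $2\times2$ matrices, write
$$\langle S,T\rangle=S_{00}T_{11}+S_{11}T_{00}-S_{01}T_{10}-S_{10}T_{01},$$
so that $\langle S,S\rangle=2\det S$. Both $m$ and $\tilde m$ have rank one. With $\Delta=\tilde m-m$, it follows that
$$\langle m,\Delta\rangle=-\tfrac12\langle\Delta,\Delta\rangle.\tag{7}$$
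This is the source of the squared rate.

When $m$ is twice differentiable, $\langle m,m\rangle=\langle m',m\rangle=0$. Hence, for every polynomial $\chi$,
$$\langle(\chi m)'',m\rangle=\chi W,\qquad W=\langle m'',m\rangle=-2\det m'=2(f_0f_1'-f_0'f_1)\,g_1'.\tag{8}$$
Let $W^\circ$ be this function for $q=q_0$ and $\delta=0$.

Under Assumption 1, the variables $X_1$ and $X_2$ are dependent. We can therefore choose $u_1,w_1$ so that the conditional expectations $f_1/f_0$ and $g_1$ are non-constant. If $q_0$ is analytic, this gives $W^\circ\not\equiv0$.

Under Assumption 2, we can choose them so that $W^\circ(1)\ne0$. Indeed, the last two factors of $W^\circ(1)$ are
$$\int u_1(x)\pi(x)\big[\pi(1)\partial_2q_0(x,1)-\pi'(1)q_0(x,1)\big]dx\quad\text{and}\quad\int\partial_1q_0(1,x')w_1(x')\,dx'.$$

Appendix C completes the proof of Theorem 2 by choosing suitable polynomials in (6).

### 3.2. The information in parametric submodels

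**Theorem 3.** *Let $q_0$ be a polynomial kernel satisfying Assumption 1, and let $v_0>0$. There is $V<\infty$ with the following property. Let $\alpha\mapsto q_\alpha$ be any finite-dimensional family of kernels through $q_0$, continuously differentiable in the supremum norm. Let $I_n$ be the Fisher information of $Y_1,\dots,Y_n$ for $(\alpha,v)$ at $(q_0,v_0)$, the law of $X_1$ being held at the invariant law of $q_0$. Then*
$$h^{\mathsf T}I_nh\ge(n-2)h_v^2/V\qquad\text{for all }h=(h_\alpha,h_v).$$
*In particular, whenever Theorem 3 of Douc and Matias (2001) applies to the family, the maximum likelihood estimator of $v$ has asymptotic variance at most $V$.*

*Proof.* Take $f_i,g_j$ for $q_0$ and $\delta=0$, with $W^\circ\not\equiv0$. All these functions are polynomials. Put
$$F(x_1,x_2)=u_1(x_1)f_0(x_2)-f_1(x_2),\qquad G(x_2,x_3)=w_1(x_3)-g_1(x_2),\qquad\Psi=W^\circ(x_2)FG.$$
Let $\Phi$ be obtained by applying $H_{-v_0}$ to $\Psi$ in each variable, and put $S=\sum_{t=2}^{n-1}\Phi(Y_{t-1},Y_t,Y_{t+1})$.

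Given $X_2$, the variables $X_1$ and $X_3$ are independent under every kernel. The conditional means of $F$ and $G$ vanish under $q_0$, and are $O(\|q_\alpha-q_0\|_\infty)$ under $q_\alpha$. The same holds for each later triple. At $v=v_0$ the mean of $S$ is therefore of second order in $q_\alpha-q_0$, so its gradient in $\alpha$ is zero.

The derivative in $v$ of the mean of one summand is half the mean of the Laplacian of $\Psi$. Terms containing an undifferentiated $F$ or $G$ have mean zero. What remains is
$$\mathbb E\big[W^\circ(X_2)\,\partial_{x_2}F\,\partial_{x_2}G\big]=\tfrac12\int(W^\circ)^2=:c_0>0.$$
By uniform ergodicity, $\operatorname{Var}S\le C_0(n-2)$, where $C_0$ does not depend on the family. The Cauchy–Schwarz inequality for $S$ and the score gives
$$(n-2)^2c_0^2h_v^2\le C_0(n-2)\,h^{\mathsf T}I_nh.$$
Take $V=C_0/c_0^2$. The limiting covariance in the theorem of Douc and Matias is $I^{-1}$, where $I=\lim I_n/n$. Choosing $h=I^{-1}e_v$, with $e_v$ the coordinate vector of $v$, gives $(I^{-1})_{vv}\le V$. □

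### 3.3. An example

Let $q_0(x,x')=(1+\lambda xx')/2$ with $0<|\lambda|<1$. The chain has uniform marginals and $\mathbb E(X_{t+1}\mid X_t)=\lambda X_t/3$. Assumptions 1 and 2 hold, and Theorem 3 bounds the asymptotic variance over all smooth parametric families through $q_0$. Yet the local minimax rate at $q_0$ is:

- $\kappa_n^{-4}$ among continuous kernels;
- $\kappa_n^{-12}$ among kernels with three continuous derivatives;
- slower than every power of $n$ in $\mathbf A_R$;
- $n^{-1/3+o(1)}$ in $\mathbf E_4$;
- $n^{-1/2}$ in $\mathbf E_1$.

The example also shows that Assumption 2, which is an open condition, is dense. For any kernel $q$, its failure at $(1-t)q+tq_0$ forces $t$ to be a root of one of two polynomials that do not vanish at $t=1$. It therefore fails for only finitely many $t$.

## Appendix A. Polynomial inequalities

For $N\ge1$ and $P\in\mathcal P_N$,
$$\|P'\|_\infty\le N^2\|P\|_\infty,\qquad\|P'\|_1\le CN^2\|P\|_1,\qquad\|P\|_\infty\le(N+1)^2\|P\|_1.\tag{9}$$
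The first is Markov's inequality and the second is due to Hille *et al.* (1937). The third follows from the Legendre expansion and $|L_l|\le1$. Consequently, if $0\le\delta N^4\le2$,
$$\|H_\delta P-P\|_1\le C\delta N^4\|P\|_1,\qquad\|H_\delta P-P-\tfrac\delta2P''\|_1\le C(\delta N^4)^2\|P\|_1.\tag{10}$$

**Lemma 4.** *Let $\Lambda$ be a linear form on a subspace of $\mathcal P_N$, with $|\Lambda(P)|\le A\|P\|_1$. Then $\Lambda(P)=\int gP$ for some $g\in\mathcal P_{2N}$ with $\|g\|_\infty\le CA$.*

*Proof.* By the Hahn–Banach theorem, $\Lambda$ is represented by a function $f$ with $\|f\|_\infty\le A$. Let $\vartheta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The operators
$$V_Nf=\sum_l\vartheta(l/N)(l+\tfrac12)\Big(\int fL_l\Big)L_l$$
are bounded on $L^1$ uniformly in $N$ (Dai and Xu 2013, Section 2.6, applied to zonal functions on the two-dimensional sphere). Being self-adjoint, they are also uniformly bounded on $L^\infty$. Take $g=V_Nf$. □

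**Lemma 5.** *Fix $r$. For every $N\ge1$ there are polynomials $e_1,\dots,e_r$ of degree at most $CN$, bounded by $2$ and orthogonal to $\mathcal P_N$, such that*
$$\Big\|P_0+\sum_{j=1}^re_jP_j\Big\|_1\ge c\sum_{j=0}^r\|P_j\|_1\qquad(P_0,\dots,P_r\in\mathcal P_N).$$

*Proof.* Let $M=A(N+1)$, where $A\ge3$ is an integer to be chosen. For $P\in\mathcal P_N$, the function $P^\sharp(u)=P(\cos u)\sin u$ is an odd trigonometric polynomial of degree at most $N+1$, and $\int_0^\pi|P^\sharp|=\|P\|_1$. Integration by parts and Bernstein's inequality in $L^1$ give, for $j\ge1$,
$$\Big|\int T_{jM}P\Big|=\Big|\int_0^\pi\cos(jMu)P^\sharp(u)\,du\Big|\le\|P\|_1/A.$$
By Lemma 4, there is $z_j\in\mathcal P_{2N}$ with $\|z_j\|_\infty\le C/A$ such that $e_j=T_{jM}-z_j$ is orthogonal to $\mathcal P_N$.

Multiply $\sum_{l=0}^r\cos(lMu)P_l^\sharp(u)$ by $e^{-\mathrm ijMu}$, and convolve with the de la Vallée Poussin kernel of order $N+1$, whose norm is at most $3$. The result is $P_j^\sharp/2$ for $j\ge1$, and $P_0^\sharp$ for $j=0$. Hence $\|P_j\|_1\le6\|\sum_lT_{lM}P_l\|_1$. The assertion follows with $c=1/(6r+6)-C/A$, on taking $A$ large. □

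## Appendix B. Corrugation of the kernel

In both proofs, $d$ bounds the degrees of the initial pair, $k'=k+d$ and $H=H_\delta$.

**Proof of Proposition 1.**

*Step 1: corrections of low degree.* By (9), (10) and Lemma 4, there are $u_i,w_j\in\mathcal P_{2k'}$ such that, for all $F\in\mathcal P_{k'}$,
$$\int u_iF=\int b_i(HF-F),\qquad\int w_jF=-\delta\,[a_j'F]_{-1}^1,$$
with $\|u_i\|_\infty\le C\delta k^4$ and $\|w_j\|_\infty\le C\delta k^2$. Since $\sum_ja_j'=0$, we may take $w_r=-\sum_{j<r}w_j$. If $r=1$, then $\tilde a=1$ and $\tilde b=b+u$ already satisfy (2).

*Step 2: the remaining defect.* For $P\in\mathcal P_k$, put
$$\begin{aligned}S_{ij}(P)&=\int b_ia_jHP-\int(b_i+u_i)(a_j+w_j)P\\&=\int b_i\{a_jHP-H(a_jP)\}+\delta[a_j'b_iP]_{-1}^1-\int u_iw_jP.\end{aligned}$$
Then $\sum_jS_{ij}=0$. By (10), the expression in braces is $-\delta a_j'P'-\frac\delta2a_j''P$, up to an error of $L^1$ norm at most $C\delta^2k^8\|P\|_1$. The boundary term cancels on integrating by parts:
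$$-\delta\int b_ia_j'P'+\delta[a_j'b_iP]_{-1}^1=\delta\int(b_ia_j')'P.$$
With $\eta=\sqrt\delta+\delta k^4$, we obtain $|S_{ij}(P)|\le C\eta^2\|P\|_1$.

*Step 3: oscillations.* Take $e_1,\dots,e_r$ from Lemma 5 with $N=3k'$. By that lemma, the form
$$P_0+\sum_ie_iP_i\longmapsto\eta^{-1}\sum_iS_{ij}(P_i)\qquad(P_0\in\mathcal P_N,\ P_i\in\mathcal P_k)$$
is well defined and has norm at most $C\eta$ with respect to $\|\cdot\|_1$. Lemma 4 represents it by a polynomial $\alpha_j$ of degree at most $Ck$, with $\|\alpha_j\|_\infty\le C\eta$. We may take $\alpha_r=-\sum_{j<r}\alpha_j$. Set
$$\tilde b_i=b_i+u_i+\eta e_i,\qquad\tilde a_j=a_j+w_j+\alpha_j.$$
Both $e_i$ and $\alpha_j$ are orthogonal to $\mathcal P_N$. So, for $P\in\mathcal P_k$,
$$\int\tilde b_i\tilde a_jP=\int(b_i+u_i)(a_j+w_j)P+S_{ij}(P),$$
which is (2). □

The second construction requires a form of division by a Legendre polynomial.

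**Lemma 6.** *For $M\ge1$ there is a linear map $J_M:\mathcal P_M\to\mathcal P_M$ such that $\|J_Mg\|_\infty\le CM^7\|g\|_\infty$ and*
$$\int L_M(J_Mg)F=\int gF\qquad(F,g\in\mathcal P_M).$$

*Proof.* For $z\notin\mathbf K$, let
$$\hat g(z)=\int\frac{g(x)}{z-x}dx,\qquad Q(z)=\int\frac{L_M(x)}{z-x}dx.$$
By orthogonality, $Q$ has exact order $z^{-M-1}$ at infinity, and $L_M(z)Q(z)=\int L_M(x)^2(z-x)^{-1}dx$.

Let $x_0$ be the point of $\mathbf K$ nearest to $z$, and write $z-x_0=t\omega$ with $t>0$ and $|\omega|=1$. Then $\operatorname{Re}(\omega/(z-x))\ge t/(t+2)^2$ on $\mathbf K$, so
$$|L_M(z)Q(z)|\ge\frac2{2M+1}\,\frac t{(t+2)^2}.$$
In particular, $Q$ has no zero outside $\mathbf K$.

Let $J_Mg$ be the polynomial part at infinity of $\hat g/Q$. It has degree at most $M$, and $QJ_Mg-\hat g=O(z^{-M-2})$. Multiplying by $F$ and integrating around $\mathbf K$ proves the identity.

For $x\in\mathbf K$,
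$$J_Mg(x)=\frac1{2\pi\mathrm i}\oint\frac{\hat g(z)}{Q(z)(z-x)}\,dz.$$
Use the contour $t=M^{-2}$. There $|L_M|\le e$, by Taylor's formula and (9). Hence $|Q|^{-1}\le CM^3$, while $|\hat g|\le2M^2\|g\|_\infty$ and $|z-x|^{-1}\le M^2$. □

**Proof of Proposition 2.**

*Step 1: an identity.* For polynomials $b$ and $P$,
$$b\,HP=\sum_{p\ge0}\frac{(-\delta)^p}{p!}H\Big[\big((Hb)^{(p)}P\big)^{(p)}\Big].\tag{11}$$
Indeed, for $b=e^{\lambda x}$ and $P=e^{\nu x}$ both sides equal $e^{\delta\nu^2/2}e^{(\lambda+\nu)x}$, and one compares coefficients in $\lambda$ and $\nu$.

Let $\Pi$ be the orthogonal projection onto $\mathcal P_{k'}$. For $0\le p\le d$, define $D_pa\in\mathcal P_{k'}$ by
$$\int(D_pa)F=\frac{(-1)^p}{p!}\int a\,HF^{(p)}\qquad(F\in\mathcal P_{k'}).$$
By (9) and (10), in the supremum norm $\Pi$ and $D_p$ have norm at most $N^C$, and $D_0-\Pi$ has norm at most $\delta N^C$. The case $r=1$ follows on taking $\tilde b=D_0b$.

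In general, put $e_0=D_01$ and $e_p=L_{pN}+\eta^pD_p1$ for $1\le p\le d$, and set
$$\tilde b_i=\sum_{p=0}^d\eta^pe_p\,(Hb_i)^{(p)}.$$
Then $\tilde b_i-b_i$ has the required form. Suppose that polynomials $a,\tilde a$ satisfy
$$\Pi(e_p\tilde a)=\eta^pD_pa\qquad(0\le p\le d).\tag{12}$$
For $P\in\mathcal P_k$, identity (11) then gives
$$\int\tilde b_i\tilde aP=\sum_p\delta^p\int(D_pa)(Hb_i)^{(p)}P=\int b_ia\,HP.$$
So it suffices to solve (12) near each $a^\circ=a_j^\circ$.

*Step 2: solution of (12).* We look for $z_0,\dots,z_d\in\mathcal P_{k'}$ with
$$a=a^\circ+z_0,\qquad\tilde a=a^\circ+\sum_{l=1}^d\eta^lJ_{lN}z_l.$$
Since $N>k'+d$, for $p\ge1$ we have $\Pi(L_{pN}a^\circ)=0$, and $\Pi(L_{pN}J_{lN}z_l)=0$ when $l<p$. Lemma 6 gives $\Pi(L_{pN}J_{pN}z_p)=z_p$. After division by $\eta^p$, the equations (12) therefore read
$$\begin{aligned}z_0&=\Pi(a^\circ D_01)-D_0a^\circ+\mathcal R_0z,\\z_p&=D_pz_0+D_pa^\circ-\Pi(a^\circ D_p1)+\mathcal R_pz\qquad(1\le p\le d),\end{aligned}$$
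where
$$\begin{aligned}\mathcal R_0z&=\Pi\big(e_0(\tilde a-a^\circ)\big)-(D_0-\Pi)z_0,\\\mathcal R_pz&=-\sum_{l>p}\eta^{l-p}\Pi(L_{pN}J_{lN}z_l)-\Pi\big((\tilde a-a^\circ)D_p1\big).\end{aligned}$$
The maps $\mathcal R_p$ are linear in $z$, do not depend on $a^\circ$, and have norm at most $\eta N^C$.

Substitute the first equation into the others. For $C_1$ large, the system becomes a fixed-point equation for a contraction. Its unique solution is linear in $a^\circ$ and satisfies $\|z_p\|_\infty\le N^C$. The first equation then improves this to $\|z_0\|_\infty\le\eta N^C$. The solution is zero when $a^\circ=1$, so linearity gives $\sum_ja_j=\sum_j\tilde a_j=1$. □

## Appendix C. Attainment of the bounds

**Proof of Theorem 2.** We use the notation of Section 3.1. All estimates are uniform over the pairs considered there, and $n$ is large. If $N$ is at most a small enough multiple of $\kappa_n$, the right side of (6) is at most $n^{-1/4}\|P\|_\infty$. This is negligible against every power of $\kappa_n$, and Steps 1–3 use only such degrees.

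*Step 1: a first bound.* Let $K=\sum_{l\le k}(l+\frac12)L_l$, with $k$ a small multiple of $\kappa_n$. Then $\int K^2=K(1)=\|K\|_\infty=(k+1)^2/2$, and $K(x)\ge K(1)$ for $x\ge1$. Since $\tilde\pi\le C$ and $\pi\ge c$,
$$\int\tilde\pi K^2\le CK(1),\qquad\int\pi H_\delta(K^2)\ge K(1)^2\,\mathbb P(X_1+\sqrt\delta Z\ge1)\ge cK(1)^2\sqrt\delta.$$
By (6), $\delta\le C\kappa_n^{-4}$. This settles the case $s=0$.

It also follows from (6) that $\int\Delta P\to0$ for each fixed $P$. If $\Theta_L$ is bounded in a Hölder norm of order greater than two, compactness gives $\Delta\to0$ in $C^2$. Moreover, $\pi$ depends continuously on $q$, by the Doeblin condition. Consequently $\|W-W^\circ\|_\infty$ is as small as we wish, provided that $n$ is large and either $q$ or $\tilde q$ is close enough to $q_0$.

*Step 2: the marginal density at an end point.* Let $\mathbf B=\mathbf C^s$ with $s>0$. Put $p=\lfloor s\rfloor+1$ and $M=10p$. Let $k\sim c_1\kappa_n$ be even, with $c_1$ small. Write
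$$\ell=k^{-2},\qquad t=\frac{1-x}\ell,\qquad F=\frac{1-T_k(x)}t,\qquad G_j=t^jF^M.$$
The polynomial $F$ has degree $k-1$, and satisfies $F(1)=1$, $F(-1)=0$ and $0\le F\le\min(1,2/t)$. By (9), $|F^{(i)}|\le\ell^{-i}$. Hence $F\ge1/2$ for $t\le1/2$, and Leibniz's rule gives
$$|G_j^{(i)}|\le C\ell^{-i}(1+t)^{i+j-M}\le C\ell^{-i}(1+t)^{-2s-2}\qquad(i\le p+2,\ j\le p+1).\tag{13}$$
Note that $\int(1+t)^{-2}dx\le\ell$. The test polynomials in this step and the next have degree at most $N=Mk$. By Step 1, $\delta N^4$ can be made as small as we wish by the choice of $c_1$.

Take $P=\ell^pG_{p+1}^{(p)}$. Integration by parts shows that $P$ is orthogonal to $\mathcal P_{p-1}$. Taylor's formula at $1$ and (13) then give
$$\Big|\int(\tilde\pi-\pi)P\Big|\le C\ell^{s+1}.$$
Also $|P'(1)|=(p+1)!/\ell$ and $P'(-1)=0$, so
$$\Big|\int\pi P''\Big|\ge\pi(1)|P'(1)|-\int|\pi-\pi(1)|\,|P''|\ge c/\ell.$$
Since $\|P\|_1\le C\ell$, inequalities (6) and (10) yield
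$$c\delta/\ell\le C\ell^{s+1}+C(\delta N^4)\,\delta/\ell.$$
For small $c_1$ the last term is absorbed, and
$$\delta\le C\ell^{s+2}\le C\kappa_n^{-2s-4}.\tag{14}$$
This proves (i) for $\mathbf C^s$.

*Step 3: the Markov property at an end point.* Let $s>2$, and suppose that $W^\circ(1)\ne0$. We first show that
$$|\Delta|\le C\ell^s(1+t)^s.\tag{15}$$
Write the Taylor polynomial at $1$ of an entry of $\Delta$ as $S=\sum_{j<p}\gamma_jt^j$, and put $|\gamma|=\max_j|\gamma_j|$. The remainder is at most $C\ell^st^s$. Apply (6) to $P=SG_0$. By (10), (13) and (14),
$$c\ell|\gamma|^2\le\int S^2G_0\le C\ell^{s+1}|\gamma|.$$
Thus $|\gamma|\le C\ell^s$, which proves (15).

Now let $\bar m$ be the Taylor polynomial of $m$ at $1$, of degree $p-1$, and take the matrix polynomial $P=G_0\bar m$. Applying (6) and (10) to its entries gives
$$\int\langle P,\Delta\rangle=\frac\delta2\int\langle P'',m\rangle+O(\delta^2\ell^{-3}+n^{-1/4}).$$
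The error is $O(\ell^{2s+1})$ by (14). By (7), the left side equals
$$\int G_0\big\{\langle\bar m-m,\Delta\rangle-\tfrac12\langle\Delta,\Delta\rangle\big\},$$
which is $O(\ell^{2s+1})$ by (13) and (15).

For $i\le2$ we have $|(\bar m-m)^{(i)}|\le C(\ell t)^{s-i}$. So (8) and (13) give
$$\int\langle P'',m\rangle=\int G_0W+O(\ell^{s-1})=(W(1)+o(1))\int G_0.$$
This has modulus at least $c\ell$, by the end of Step 1. Hence $\delta\le C\ell^{2s}\le C\kappa_n^{-4s}$, which proves (ii) for $\mathbf C^s$.

*Step 4: analytic and entire kernels, part (i).* The class is now bounded in every Hölder norm. By (14), $\delta$ decreases faster than every power of $1/\kappa_n$.

A function bounded by $1$ and analytic inside the ellipse of parameter $R$ has $l$th Chebyshev coefficient at most $2R^{-l}$. For entire functions we use this with $R=l^{1/\rho}$. So, for each entry of $m$ or $\tilde m$, the coefficients of index at least $l$ have absolute sum at most
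$$\omega_l=CR^{-l}\quad\text{for }\mathbf A_R,\qquad\omega_l=C^{l+1}l^{-l/\rho}\quad\text{for }\mathbf E_\rho,$$
with $0^0=1$. Let $k\asymp\kappa_n$ be even, and put $\tau=\omega_k+(Ck)^{k/2}\xi$. We have $|\int(\tilde\pi-\pi)L_k|\le C\omega_k$, whereas two integrations by parts give
$$\int\pi L_k''=\tfrac12k(k+1)\{\pi(1)+\pi(-1)\}+O(1).$$
By (6) and (10), $c\delta k^2\le C\tau+C\delta^2k^8$. Hence $\delta\le C\tau$.

For $\mathbf A_R$, choose $k\sim(1-\epsilon/2)\kappa_n$, assuming as we may that $\epsilon<1$. Then $\tau\le CR^{-k}$. For $\mathbf E_\rho$, choose $k\sim\rho\kappa_n/(\rho+2)$. Then $\tau=n^{-1/(\rho+2)+o(1)}$. This proves (i).

*Step 5: analytic and entire kernels, part (ii).* By (6), (10) and Step 4, $|\int\Delta L_l|\le Ck^4\tau$ for $l<k$. Together with the bound on the tail, this gives $\|\Delta\|_2\le k^C\tau$.

Fix a polynomial $\chi$ with $\int\chi W^\circ\ne0$. Let $m_k$ be the sum of the first $k$ terms of the Chebyshev series of $m$, and take $P=\chi m_k$. By (7),
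$$\Big|\int\langle P,\Delta\rangle\Big|\le C\|\Delta\|_2^2+C\omega_k\|\Delta\|_2\le k^C\tau^2.$$
Since $m_k-m\to0$ in $C^2$, identity (8) and the end of Step 1 show that $|\int\langle P'',m\rangle|\ge c$. Apply (6) separately to each $\chi T_l$ with $l<k$, and sum against the coefficients of $m_k$. With (10), we obtain
$$\delta\le k^C\tau^2+\xi\sum_{l<k}C^{l+1}l^{l/2}\omega_l.$$

For $\mathbf A_R$, the second term is at most $n^{-\epsilon/4+o(1)}$, and the first is $O(R^{-2(1-\epsilon)\kappa_n})$. For $\mathbf E_\rho$ with $\rho\ge2$, both terms are at most $n^{-2/(\rho+2)+o(1)}$. For $\rho<2$, the series converges and the first term is $o(n^{-1/2})$, so $\delta\le Cn^{-1/2}$. □

## References

Abraham, K., Gassiat, E. and Naulet, Z. (2023) Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

Butucea, C. (2007) Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, **35**, 1907–1930.

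Butucea, C. and Matias, C. (2005) Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, **11**, 309–340.

Dai, F. and Xu, Y. (2013) *Approximation Theory and Harmonic Analysis on Spheres and Balls*. New York: Springer.

DeVore, R.A. and Lorentz, G.G. (1993) *Constructive Approximation*. Berlin: Springer.

Douc, R. and Matias, C. (2001) Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli*, **7**, 381–420.

Douc, R., Moulines, E. and Rydén, T. (2004) Asymptotic properties of the maximum likelihood estimator in autoregressive models with Markov regime. *Ann. Statist.*, **32**, 2254–2304.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011) Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.*, **39**, 474–513.

Gassiat, E. and Rousseau, J. (2016) Nonparametric finite translation hidden Markov models and extensions. *Bernoulli*, **22**, 193–212.

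Gassiat, E., Le Corff, S. and Lehéricy, L. (2020) Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.*, **21**(115), 1–40.

Gassiat, E., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Hille, E., Szegő, G. and Tamarkin, J.D. (1937) On some generalizations of a theorem of A. Markoff. *Duke Math. J.*, **3**, 729–739.

Lacour, C. (2008) Adaptive estimation of the transition density of a particular hidden Markov chain. *J. Multivariate Anal.*, **99**, 787–814.

Matias, C. (2002) Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Statist.*, **6**, 271–292.

Nash, J. (1954) $C^1$ isometric imbeddings. *Ann. Math.*, **60**, 383–396.

Pagano, M. (1974) Estimation of models of autoregressive signal plus white noise. *Ann. Statist.*, **2**, 99–108.

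Ritov, Y. and Bickel, P.J. (1990) Achieving information bounds in non and semiparametric models. *Ann. Statist.*, **18**, 925–938.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.
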